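# Plug-and-play ADMM converges while its Gaussian mixture prior is being learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Teodoro, Bioucas-Dias and Figueiredo proved that plug-and-play ADMM with a Gaussian mixture patch denoiser converges for any number of convex data terms and any penalty parameter. Their proof freezes the covariances and the posterior weights, which makes the denoiser linear. We remove this restriction by updating both at every iteration, with one damped expectation-maximization (EM) sweep on the denoiser's own input. For arbitrary convex data terms under the usual qualification condition, any penalty, and almost all hyperparameters, the image and the model converge whenever the damping steps tend to zero and have infinite sum. The limit is an equilibrium of the exact nonlinear denoiser, and its mixture is a fixed point of EM. Neither condition on the steps can be dropped. For definable data terms, which include the usual ones, explicit steps work for all hyperparameters. For smooth data terms, a small constant step generically gives a linear rate.

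## 1. Introduction

Gaussian mixture models (GMM) are effective priors for image patches [4], and they can be fitted to the noisy patches that are to be denoised [5]. The *plug-and-play* (PnP) approach [3] carries such denoisers over to general inverse problems, by using them in place of a proximity operator in the *alternating direction method of multipliers* (ADMM).

Teodoro *et al.* [1, Theorem 2] proved convergence of this scheme with any penalty and any number of convex terms composed with linear operators. The price is that the whole model, including the posterior weights of each patch, is computed from a guide image and then frozen. They point out that the true *minimum mean squared error* (MMSE) denoiser can be expansive, so their argument does not extend to it. Later analyses of linear denoisers [2, 6] also keep the filter fixed. Can the model instead follow the image being reconstructed, without new restrictions on the data terms or the penalty? We show that it can.

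The available results for nonlinear denoisers do not answer this question. Ryu *et al.* [7] need a strongly convex data term and a denoiser whose residual has a small Lipschitz constant. Hurault *et al.* [8, 9] allow nonsmooth data terms, but need a contractive residual. Park *et al.* [10] treat MMSE denoisers under a condition linking the penalty to the smoothness of the implicit regularizer. Pritchard and Parhi [11] allow expansive proximal denoisers, with a smooth data term and a penalty above its smoothness constant. The three-term analysis of Qin *et al.* [12] assumes a smooth data term, a Lipschitz restriction on one denoiser, and bounded iterates. In all these results the denoiser is fixed in advance. Varying noise levels [13, 14] and tuning parameters estimated from the iterates [15] have been studied, and EM has been combined with message passing for random measurement matrices [16]. We know of no convergence theorem for PnP-ADMM with a patch prior that is continually re-learned from the iterates.

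We make three contributions: (i) we prove convergence with both weights and covariances learned inside a single loop, for any penalty and any number of nonsmooth convex terms, without assuming a Lipschitz denoiser or bounded iterates (Theorem 3); (ii) we obtain a linear rate for a class of problems that contains hyperspectral sharpening (Theorem 4); (iii) we show that our conditions on the damping are sharp among non-increasing steps, and that the undamped MMSE denoiser can fail (Proposition 1). The underlying cost is nonconvex, so in general the limit is a stationary point. Corollary 1 gives a case of global optimality.

Several ingredients are borrowed. These are the adaptation of a mixture under a conjugate hyperprior [17], the free-energy view of EM [18], damped EM updates [19], and the separation of two time scales [20], which also underlies smoothed augmented Lagrangian methods [21]. The main difficulty here is that ADMM with nonsmooth terms need not be a contraction, and its multipliers need not be unique or depend continuously on the model.

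Section 2 recalls ADMM, and Section 3 describes the denoiser and the algorithm. Section 4 contains the convergence results, which Section 5 applies to hyperspectral sharpening. Section 6 concludes, and three proofs are deferred to the Appendix.

## 2. Alternating Direction Method of Multipliers

Let $g_1,\dots,g_{J-1}$ be closed, proper, convex functions, let $H_1,\dots,H_{J-1}$ be matrices with $n$ columns, and let $\rho>0$. Let $H$ be the vertical stack of $H_1,\dots,H_{J-1}$ and $H_J=I$. For $v=(v_1,\dots,v_J)$, put
$$G(v)=\frac1\rho\sum_{j<J}g_j(v_j),\qquad f(x)=G(Hx).$$
Throughout, we make the standard qualification assumption.

**Assumption 1.** *There is $\bar x$ such that $H_j\bar x$ lies in the relative interior of $\operatorname{dom}g_j$ for every $j<J$.*

This is automatic for finite-valued terms. Some such condition is also implicit in [1], since the classical ADMM theorem [22] requires a primal-dual solution.

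We use the instance of ADMM known as SALSA [23]. Its last proximity operator is replaced by a symmetric filter $W_k$, with $0\prec W_k\prec I$. Given $v^0,u^0$, iteration $k\ge1$ is
$$
\begin{aligned}
x^k&=\arg\min_x\|Hx-v^{k-1}-u^{k-1}\|^2,\qquad z^k=Hx^k-u^{k-1},\qquad y^k=z^k_J,\\
v_j^k&=\operatorname{prox}_{g_j/\rho}(z_j^k)\quad(j<J),\qquad v_J^k=W_k\,y^k,\qquad u^k=v^k-z^k.
\end{aligned}\tag{1}
$$
Thus $y^k$ is the input of the denoiser.

It is convenient to write (1) in Spingarn's form [24]. Let $\Pi$ be the orthogonal projector onto the range of $H$, and let $\Pi^\perp=I-\Pi$. Given $z$ and a filter $W$, compute $v$ from $z$ as in (1), and set
$$p=z-v,\qquad T_Wz=\Pi v+\Pi^\perp p,\qquad r^2=\|T_Wz-z\|^2=\|\Pi^\perp v\|^2+\|\Pi p\|^2.$$
Since $Hx^{k+1}=\Pi(v^k-p^k)$, we have $z^{k+1}=T_{W_k}z^k$. The residual of iteration $k$ is
$$r_k=\|z^{k+1}-z^k\|=\|Hx^{k+1}-v^k\|.$$

We need three elementary facts. First, let $z^*=v^*+p^*$, with $\Pi^\perp v^*=0$ and $\Pi p^*=0$. Then $T_Wz-z^*=\Pi(v-v^*)+\Pi^\perp(p-p^*)$, so
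$$\|T_Wz-z^*\|^2=\|z-z^*\|^2-r^2-2\langle v-v^*,p-p^*\rangle.\tag{2}$$
Second, for a fixed filter, monotonicity gives $\|T_Wz-T_Wz'\|^2\le\|v-v'\|^2+\|p-p'\|^2\le\|z-z'\|^2$. As $\Pi-\Pi^\perp$ is an isometry, it follows that
$$\|T_Wz-T_{W'}z'\|\le\|z-z'\|+\|(W-W')z'_J\|.\tag{3}$$
Third, there is a constant $M$ such that, for every $v$,
$$\|v\|\le M\big(\|\Pi^\perp v\|+\|v_J\|\big),\tag{4}$$
because $H_J=I$ makes the expression in parentheses a norm.

## 3. Plug-and-Play Priors

### 3.1. GMM-Based Denoising

Let $P_1,\dots,P_N$ extract patches of $n_p$ pixels, with $\sum_iP_i^TP_i=n_pI$ as in [1], and write $y_i=P_iy$. Patch $i$ has prior $\sum_{m=1}^K\alpha^i_m\mathcal N(\cdot\,;0,C_m)$, with positive proportions $\alpha^i_m$ that may or may not depend on $i$. For a noise level $\sigma>0$, we represent each covariance by its Wiener filter $F_m=C_m(C_m+\sigma^2I)^{-1}$. Note that $I-F_m=\sigma^2(C_m+\sigma^2I)^{-1}$.

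A *model* is a pair $\theta=(\beta,F)$, where $F=(F_1,\dots,F_K)$ and each $\beta^i$ is a positive probability vector. It defines the filter
$$W(\theta)=\frac1{n_p}\sum_{i,m}\beta^i_m\,P_i^TF_mP_i.$$
The algorithm of [1] uses $W(\theta)$ with $\theta$ fixed. The exact patchwise MMSE denoiser is $D_F(y)=W(\hat\beta(F,y),F)\,y$, where
$$\hat\beta^i_m(F,y)\ \propto\ \alpha^i_m\,\mathcal N(y_i;0,C_m+\sigma^2I)\ \propto\ \alpha_m^i\det(I-F_m)^{1/2}\,e^{y_i^TF_my_i/(2\sigma^2)},\tag{5}$$
normalized over $m$.

The map $D_F$ need not be globally Lipschitz. For example, take one patch in $\mathbb R^2$, equal proportions, $F_1=\operatorname{diag}(\frac34,\frac14)$ and $F_2=\operatorname{diag}(\frac14,\frac34)$. The Jacobian of the patch estimate at $(t,t)$ has norm $\frac12+t^2/(8\sigma^2)$.

Like other MMSE estimators [25], $D_F$ is the proximity operator of a possibly nonconvex function. To see this, let $\kappa=\sigma^2/n_p$ and
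$$\psi_F(y)=\kappa\sum_i\log\sum_m\alpha_m^i\det(I-F_m)^{1/2}e^{y_i^TF_my_i/(2\sigma^2)}.$$
Then $\nabla\psi_F=D_F$, and $\nabla^2\psi_F$ is $W(\hat\beta,F)$ plus a positive semidefinite matrix. For positive definite covariances, $\psi_F$ is therefore smooth and strongly convex, and its conjugate $\psi_F^*$ is smooth and strictly convex. Consequently,
$$D_F=\operatorname{prox}_{\phi_F},\qquad\phi_F=\psi_F^*-\tfrac12\|\cdot\|^2,\qquad\nabla\phi_F=D_F^{-1}-I.\tag{6}$$

### 3.2. From Scene-Adapted to Self-Adapted Priors

Choose the set $\mathcal A\subseteq\{1,\dots,K\}$ of components whose covariances are to be learned. It may be empty or contain every component, and the other covariances stay fixed. All covariances have eigenvalues in an arbitrary fixed interval $[\varsigma_-,\varsigma_+]\subset(0,\infty)$.

Let $\Theta$ be the resulting convex set of models, equipped with the Euclidean (Frobenius) norm. With $w_\pm=\varsigma_\pm/(\varsigma_\pm+\sigma^2)$, there is $\gamma>0$ such that
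$$w_-I\preceq W(\theta)\preceq w_+I,\qquad W(\theta)(I-W(\theta))\succeq\gamma I\qquad(\theta\in\Theta).\tag{7}$$

Fix $\nu\ge0$ and symmetric matrices $\Psi_m\succeq0$ for $m\in\mathcal A$. We call $(\alpha,\Psi)$ the *hyperparameters*. Writing $N_m=\sum_i\beta_m^i$, the M-step for $m\in\mathcal A$ is
$$\tilde C_m=\frac{\Psi_m+\sum_i\beta^i_my_iy_i^T}{N_m+\nu}-\sigma^2I,\qquad \hat C_m=\operatorname{clip}(\tilde C_m),\tag{8}$$
where $\operatorname{clip}$ truncates the eigenvalues to $[\varsigma_-,\varsigma_+]$. The choice $\nu=0$, $\Psi_m=0$ gives maximum likelihood from noisy patches. The choice $\Psi_m=\nu(C_m^0+\sigma^2I)$ shrinks towards a previously trained covariance $C^0_m$.

Let $\hat F(\beta,y)$ be the corresponding filters, with $\hat F_m=F_m$ for $m\notin\mathcal A$. One *EM sweep* is
$$\mathcal E(\theta,y)=\big(\hat\beta(F,y),\hat F(\beta,y)\big).$$
This map is locally Lipschitz, since clipping is a projection onto a convex set.

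**Algorithm.** Given $\theta^1\in\Theta$ and steps $\eta_k\in[0,1]$, run (1). As soon as $y^k$ is available, set
$$\hat\theta^k=\mathcal E(\theta^k,y^k),\qquad d^k=\hat\theta^k-\theta^k,\qquad\theta^{k+1}=\theta^k+\eta_kd^k,\qquad W_k=W(\theta^{k+1}).\tag{9}$$

With $\eta_k\equiv0$, this is the algorithm of [1]. With $\eta_k\equiv1$ and $\mathcal A=\emptyset$, it is PnP-SALSA with the exact denoiser $D_F$. With $\eta_k=1/k$, it uses the running mean of the EM sweeps.

For a frozen model, the cost minimized in [1] is strongly convex. We denote its minimizer and the matching denoiser input by
$$x(\theta)=\arg\min_x\ f(x)+\tfrac12x^T\big(W(\theta)^{-1}-I\big)x,\qquad y(\theta)=W(\theta)^{-1}x(\theta).\tag{10}$$
Let $\chi(\theta)=\|\mathcal E(\theta,y(\theta))-\theta\|$ and $\mathcal S=\{\theta\in\Theta:\chi(\theta)=0\}$. An *equilibrium* is a pair $(x(\theta),\theta)$ with $\theta\in\mathcal S$. At an equilibrium, $x=x(\theta)$ and $y=y(\theta)$ satisfy
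$$x=D_F(y),\qquad x-y\in\partial f(x),\qquad F=\hat F\big(\hat\beta(F,y),y\big).\tag{11}$$
The first two relations are the PnP fixed-point equations for the exact nonlinear denoiser. By (6), they say that $0\in\partial f(x)+\nabla\phi_F(x)$. The third says that the mixture is a fixed point of EM on the patches of $y$. None of them involves the steps, so damping introduces no bias.

## 4. Convergence of the Self-Adapted PnP-ADMM Algorithm

Besides basic convex analysis, we use two known results. The first follows from Rademacher's theorem and the area formula.

**Theorem 1** ([26, Chapter 3]). *Let $\Phi:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz. For almost every $\xi^0$, the map $\Phi$ is differentiable, with invertible derivative, at every point of $\Phi^{-1}(\xi^0)$.*

The second is the uniform Kurdyka–Łojasiewicz inequality. Here *definable* refers to the o-minimal structure $\mathbb R_{\rm an,exp}$. It covers quadratics, $\ell_p$ norms, total variation, indicators of semialgebraic sets, and Poisson likelihoods. Definability is preserved by sums, composition and partial minimization.

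**Theorem 2** ([27, 28] and [29, Lemma 6]). *Let $V$ be $C^1$ near a compact convex set $\Omega$, with $V|_\Omega$ definable. Let $|\partial V|(\theta)$ be the distance from $-\nabla V(\theta)$ to the normal cone of $\Omega$ at $\theta$. For each $\ell\in\mathbb R$, there are $\epsilon>0$ and a continuous concave function $\varphi$ on $[0,\epsilon)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\epsilon)$, such that*
$$\varphi'(V(\theta)-\ell)\,|\partial V|(\theta)\ge1\qquad\text{whenever }\theta\in\Omega\text{ and }0<V(\theta)-\ell<\epsilon.$$

Below, $c$ and $M$ are positive constants that may change from line to line, while numbered constants are fixed. They may depend on the problem, the hyperparameters and the initial point, but not on $k$. Gradients in $\theta$ are taken within the affine hull of $\Theta$, and $T_\theta$ stands for $T_{W(\theta)}$.

### 4.1. Analysis of the EM Sweep

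Define
$$R(\theta)=\kappa\sum_{i,m}\beta^i_m\log\frac{\beta^i_m}{\alpha^i_m}-\frac\kappa2\sum_m(N_m+\nu)\log\det(I-F_m)-\frac1{2n_p}\sum_{m\in\mathcal A}\operatorname{tr}(F_m\Psi_m).$$
The free energy and the joint cost are
$$\Lambda(\theta,y)=R(\theta)-\tfrac12y^TW(\theta)y,\qquad E(x,\theta)=f(x)+\tfrac12x^T\big(W(\theta)^{-1}-I\big)x+R(\theta).$$

**Lemma 1.** *The weights $\hat\beta(F,y)$ minimize $\Lambda$ over $\beta$, and the filters $\hat F(\beta,y)$ minimize it over the admissible $F$. Moreover, $\Lambda$ is strongly convex in $\beta$ with modulus $\kappa$, and in $F_m$ with modulus $\kappa(N_m+\nu)/2$.*

**Proof.** In $\beta$, the function is $\kappa$ times the negative entropy, plus an affine term. Its Hessian is at least $\kappa I$, and its critical point on the product of simplices is (5).

In $F$, the function is separable. The second derivative of $-\log\det(I-F_m)$ in a symmetric direction $X$ is $\operatorname{tr}[((I-F_m)^{-1}X)^2]\ge\|X\|^2$. For $m\in\mathcal A$, the gradient of $\Lambda$ at $\hat F_m$ is $\frac{N_m+\nu}{2n_p}(\hat C_m-\tilde C_m)$. In an eigenbasis of $\tilde C_m$, this matrix is diagonal. Its entries are positive only where $\hat F_m$ has eigenvalue $w_-$, and negative only where $\hat F_m$ has eigenvalue $w_+$. Its inner product with $F_m-\hat F_m$ is thus nonnegative whenever $w_-I\preceq F_m\preceq w_+I$, which proves optimality. ∎

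The next lemma links EM on the noisy input $y$ to the cost $E$.

**Lemma 2.** *The maps $x(\theta)$ and $y(\theta)$ are bounded and Lipschitz on $\Theta$. The function $V(\theta)=\min_xE(x,\theta)$ has a locally Lipschitz gradient near $\Theta$, namely*
$$\nabla V(\theta)=\nabla_\theta\Lambda(\theta,y)\big|_{y=y(\theta)}.\tag{12}$$

**Proof.** Write $W=W(\theta)$, $x=x(\theta)$ and $y=y(\theta)$, and use primes for a second model. We have $W^{-1}-I\succeq(1/w_+-1)I$, and $f$ has an affine minorant. Comparing the costs of $x$ and $\bar x$ in (10) therefore bounds $x$ uniformly. Monotonicity of $\partial f$, applied to the two optimality conditions, gives
$$(1/w_+-1)\|x-x'\|\le\|W^{-1}-W'^{-1}\|\,\|x'\|.$$
This proves the first claim.

Let $U=V-R$ and $X=W'-W$. Use $x$ as a trial point for $\theta'$, together with the identity
$$W'^{-1}=W^{-1}-W^{-1}XW^{-1}+W^{-1}XW'^{-1}XW^{-1}.$$
This gives $U(\theta')-U(\theta)\le-\frac12y^TXy+M\|X\|^2$. Exchanging the models and using $\|y-y'\|\le M\|X\|$ gives the matching lower bound, hence (12). The same argument works with a slightly larger interval $[w_-,w_+]$, and so on a neighbourhood of $\Theta$. ∎

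Since $\nabla_\theta E(x,\theta)=\nabla_\theta\Lambda(\theta,y)$ at $y=W(\theta)^{-1}x$, Lemma 1 shows that *the equilibria are exactly the stationary points of $E$ on $\mathbb R^n\times\Theta$.* They are generically isolated, by the following lemma, proved in the Appendix.

**Lemma 3.** *For Lebesgue-almost every $(\alpha,\Psi)$, the set $\mathcal S$ is finite, and each $\theta^*\in\mathcal S$ has a neighbourhood in $\Theta$ on which $\|\theta-\theta^*\|\le M\chi(\theta)$.*

We call such hyperparameters *generic*. This property does not involve the initial point or the steps.

### 4.2. Analysis of SALSA with a Moving Model

The next lemma is also proved in the Appendix.

**Lemma 4.** *Each $T_\theta$ has a fixed point $z^*(\theta)=Hx(\theta)+p^*(\theta)$, with associated $v=Hx(\theta)$, with $\Pi p^*(\theta)=0$, and with last block $y(\theta)$. These points can be chosen so that, for a constant $M_0$ independent of the steps, $\|z^*(\theta)\|\le M_0$ for all $\theta\in\Theta$ and $\|z^k\|\le M_0$ for all $k$.*

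No continuity of $z^*(\cdot)$ is claimed. For $\|y\|\le M_0$, the weights (5) are bounded below by some $\varepsilon>0$, which we take smaller than all the initial weights. Hence $\theta^k$, $\hat\theta^k$ and $\mathcal S$ lie in the compact convex set
$$\Omega=\{\theta\in\Theta:\beta^i_m\ge\varepsilon\text{ for all }i,m\}.$$
The maps $\mathcal E$ and $\nabla_\theta\Lambda$ are Lipschitz on $\Omega\times\{\|y\|\le M_0\}$. Put
$$V_k=V(\theta^k),\qquad e_k=\|y^k-y(\theta^k)\|,\qquad\Gamma_k=-\langle\nabla_\theta\Lambda(\theta^k,y^k),d^k\rangle.$$
We have $\|x^{k+1}-v_J^k\|\le r_k$ and $v_J^k-x(\theta^{k+1})=W_k(y^k-y(\theta^{k+1}))$. With the Lipschitz properties, this gives
$$\|x^{k+1}-x(\theta^{k+1})\|\le r_k+e_k+M\eta_k\|d^k\|,\qquad\big|\,\|d^k\|-\chi(\theta^k)\big|\le Me_k.\tag{13}$$

**Lemma 5.** *With positive constants independent of the steps, we have $\Gamma_k\ge c_1\|d^k\|^2$ and*
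$$V_{k+1}\le V_k-\tfrac12\eta_k\Gamma_k+M_1\eta_ke_k^2\qquad\text{if }\eta_k\le\bar\eta,\tag{14}$$
$$V_k-V(\hat\theta^k)\le M(\Gamma_k+e_k^2),\qquad|\partial V|(\hat\theta^k)^2\le M(\Gamma_k+e_k^2).\tag{15}$$
*Moreover, for every reference model $\theta\in\Theta$,*
$$\|z^{k+1}-z^*(\theta)\|^2\le\|z^k-z^*(\theta)\|^2-c_2(r_k^2+e_k^2)+M_2\big(\|\theta^k-\theta\|^2+\eta_k^2\big).\tag{16}$$

**Proof.** If $\hat a$ minimizes a differentiable $\mu$-strongly convex function $h$ over a convex set containing $a$, then $\langle\nabla h(a),a-\hat a\rangle\ge\mu\|a-\hat a\|^2$. Apply this to the two blocks in Lemma 1, noting that $N_m\ge N\varepsilon$. Adding the results gives $\Gamma_k\ge c_1\|d^k\|^2$.

By (12), for $t\in[0,1]$,
$$|V(\theta^k+td^k)-V_k+t\Gamma_k|\le M\big(t\,e_k\|d^k\|+t^2\|d^k\|^2\big).$$
Young's inequality gives (14) for small $t=\eta_k$, and the first part of (15) for $t=1$.

Write $\theta^k=(\beta,F)$ and $\hat\theta^k=(\hat\beta,\hat F)$. By Lemma 1, the vector with blocks $-\nabla_\beta\Lambda(\hat\beta,F,y^k)$ and $-\nabla_F\Lambda(\beta,\hat F,y^k)$ is normal to $\Omega$ at $\hat\theta^k$. By (12), it lies within $M(\|d^k\|+e_k)$ of $-\nabla V(\hat\theta^k)$. This completes (15).

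For (16), apply (2) with $z^*=z^*(\theta)$. The blocks $j<J$ contribute nonnegatively to the inner product, by monotonicity. Put $\Delta y=y^k-y(\theta)$ and $\xi=(W_k-W(\theta))y(\theta)$. By (7), the last block contributes
$$\langle W_k\Delta y+\xi,(I-W_k)\Delta y-\xi\rangle\ge\gamma\|\Delta y\|^2-\|\xi\|\|\Delta y\|-\|\xi\|^2\ge\tfrac\gamma2\|\Delta y\|^2-M\|\xi\|^2.$$
It remains to use $\|\xi\|\le M(\|\theta^k-\theta\|+\eta_k)$ and $e_k\le\|\Delta y\|+M\|\theta^k-\theta\|$. ∎

The last lemma adapts the finite-length argument of [28, 29] to damped steps.

**Lemma 6.** *Let the $g_j$ be definable. Suppose that $V(\hat\theta^k)\to\ell$, $0\le h_k\to0$, $s_k\ge(\Gamma_k+e_k^2)^{1/2}$, and, for some $q\in(1,2]$ and all large $k$,*
$$h_k-h_{k+1}\ge\tfrac14\eta_ks_k^2,\qquad h_k\le V(\hat\theta^k)-\ell+Ms_k^q.$$
*Then $\sum_k\|\theta^{k+1}-\theta^k\|<\infty$.*

**Proof.** If $h_k=0$ for some large $k$, the model no longer moves. Assume therefore that $h_k>0$. The function $V|_\Omega$ is definable, so we may take $\varphi$ from Theorem 2 and form the concave function $\tilde\varphi(t)=\varphi(t/2)+t^{1-1/q}$.

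For large $k$, there are two cases. If $Ms_k^q\ge h_k/2$, then $h_k^{-1/q}s_k\ge c$. Otherwise $V(\hat\theta^k)-\ell\ge h_k/2$, and Theorem 2, concavity and (15) give $\varphi'(h_k/2)s_k\ge c$. In both cases $\tilde\varphi'(h_k)s_k\ge c$. Hence
$$\tilde\varphi(h_k)-\tilde\varphi(h_{k+1})\ge\tfrac14\tilde\varphi'(h_k)\eta_ks_k^2\ge c\,\eta_k\|d^k\|,$$
and summation proves the claim. ∎

### 4.3. Convergence Proof

**Theorem 3.** *Under Assumption 1, run (1) and (9) with any $\rho>0$ and any initial point.*

**(a)** *If $\eta_k\to0$, then $r_k\to0$ and $x^k-x(\theta^k)\to0$.*

**(b)** *For almost every $(\alpha,\Psi)$, the sequence $(x^k,\theta^k)$ converges to an equilibrium for every initial point and all steps such that*
$$\eta_k\to0,\qquad\sum_k\eta_k=\infty.\tag{17}$$

**(c)** *For every $(\alpha,\Psi)$, there is $M$ such that all non-increasing steps satisfy*
$$\sum_{k=1}^t\eta_k\big(r_k^2+\|d^k\|^2\big)\le M\Big(1+\sum_{k=1}^t\eta_k^2\Big)\qquad(t\ge1).$$
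*If, in addition, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, then every cluster point of the bounded sequence $(x^k,\theta^k)$ is an equilibrium.*

**(d)** *For every $(\alpha,\Psi)$, if the $g_j$ are definable and $\eta_k=k^{-a}$ with $\frac23<a\le1$, then $(x^k,\theta^k)$ converges to an equilibrium.*

The convergence theorem of [1] corresponds to $\eta_k\equiv0$ in (a). By (c), running $t$ iterations with step $t^{-1/2}$ yields an iterate with $r_k^2+\|d^k\|^2=O(t^{-1/2})$.

**Proof of (a).** Fix $t$, and sum (16) over the indices $k,\dots,k+t-1$, with reference $\theta=\theta^k$. The displacement of the model in this window tends to zero as $k\to\infty$, so
$$\limsup_k\sum_{l=k}^{k+t-1}(r_l^2+e_l^2)\le4M_0^2/c_2.$$
By (3), $r_{l+1}\le r_l+M\eta_{l+1}$. Every $r_l$ in the window is thus at least $r_{k+t}-o(1)$, and $\limsup r_k^2\le4M_0^2/(c_2t)$. Since $t$ is arbitrary, $r_k\to0$.

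Now $|e_{l+1}-e_l|\le r_l+M\eta_l\to0$, and the same argument gives $e_k\to0$. The claim follows from (13).

**Proof of (b).** We first show, for arbitrary hyperparameters, that
$$\text{if (17) holds and }V_k\text{ converges, then }\delta_k:=\operatorname{dist}(\theta^k,\mathcal S)\to0.\tag{18}$$
Fix $\delta>0$. By compactness, $\chi$ is bounded away from zero on the points of $\Omega$ at distance at least $\delta$ from $\mathcal S$. Since $e_k\to0$, (13) and Lemma 5 provide $c_\delta>0$ such that
$$V_{k+1}\le V_k-c_\delta\eta_k\qquad\text{for all large }k\text{ with }\delta_k\ge\delta.\tag{19}$$
As $V_k$ is bounded and $\sum\eta_k=\infty$, we get $\liminf\delta_k=0$. In particular, $\mathcal S$ is nonempty.

Suppose that $\delta_k\ge2\delta$ for a large $k$, and let $k'>k$ be the first index with $\delta_{k'}<\delta$. The model travels a distance of at least $\delta$ in between, so $\sum_{l=k}^{k'-1}\eta_l\ge\delta/\operatorname{diam}\Omega$. Then (19) gives $V_{k'}\le V_k-c_\delta\delta/\operatorname{diam}\Omega$. If $V_k$ converges, this is possible for only finitely many $k$, which proves (18).

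Now let $\mathcal S$ be finite, as in Lemma 3. If $V_k$ did not converge, we could choose $\ell\notin V(\mathcal S)$ strictly between its lower and upper limits. There would be infinitely many $k$ with $V_k\le\ell<V_{k+1}$. Along these indices $V_k\to\ell$, because $V_{k+1}-V_k\to0$. Hence $\delta_k$ would eventually be bounded away from zero along them, contradicting (19).

Thus $V_k$ converges, and $\delta_k\to0$ by (18). Since $\mathcal S$ is finite and $\theta^{k+1}-\theta^k\to0$, the models converge to one point of $\mathcal S$. Part (a) gives the convergence of $x^k$.

**Proof of (c).** The point $z^*(\theta^k)$ may jump as $k$ varies. We therefore average (16) over past models, with gradual forgetting. Set
$$b=(M_1+1)/c_2,\qquad\lambda=\max\{8/c_1,\ 2bM_2+2\},\qquad\eta_*=\min\{\bar\eta,1/\lambda\}.$$
Each index with $\eta_k>\eta_*$ contributes at most $M\eta_k^2/\eta_*$ to the sum to be bounded. It suffices to treat $k\ge k_0$, where $k_0$ is the first index, if any, with $\eta_k\le\eta_*$.

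Define finitely supported probability measures on $\Omega$ by
$$\mu_{k_0}=[\theta^{k_0}],\qquad\mu_{k+1}=(1-\lambda\eta_k)\mu_k+\lambda\eta_k[\theta^{k+1}],$$
where $[\theta]$ is the unit mass at $\theta$. Let
$$A_k=\int\|z^k-z^*(\theta)\|^2\,d\mu_k(\theta),\qquad B_k=\int\|\theta^k-\theta\|^2\,d\mu_k(\theta).$$
Integrate (16) against $\mu_k$. Replacing $\mu_k$ by $\mu_{k+1}$ on the left costs at most $4M_0^2\lambda\eta_k$, so
$$A_{k+1}\le A_k-c_2(r_k^2+e_k^2)+M_2B_k+M\eta_k.\tag{20}$$
The new atom contributes nothing to $B_{k+1}$. Young's inequality then gives
$$
\begin{aligned}
B_{k+1}&\le(1-\lambda\eta_k)\Big[\Big(1+\frac{\lambda\eta_k}2\Big)B_k+\Big(\eta_k^2+\frac{2\eta_k}\lambda\Big)\|d^k\|^2\Big]\\
&\le\Big(1-\frac{\lambda\eta_k}2\Big)B_k+\frac{2\eta_k}\lambda\|d^k\|^2.
\end{aligned}\tag{21}
$$

Let $\mathcal L_k=V_k+b\eta_kA_k+B_k$, which is bounded independently of the steps. Add (14), $b\eta_k$ times (20), and (21). Since $\eta_{k+1}\le\eta_k$, the choices of $b$ and $\lambda$ yield
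$$\mathcal L_{k+1}\le\mathcal L_k-\tfrac14\eta_k\big(\Gamma_k+e_k^2+r_k^2+B_k\big)+M_3\eta_k^2.\tag{22}$$
Summing proves the stated bound.

Suppose now that $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. By (22), $\mathcal L_k$ converges and $\sum\eta_k(\|d^k\|^2+B_k)<\infty$. Then (21) shows that $B_k$ converges, and its limit must be zero. Hence $V_k$ converges, and (18) and (a) finish the proof.

**Proof of (d).** The proof of (c) and (13) give $d^k\to0$. Thus $\mathcal L_k$, $V_k$ and $V(\hat\theta^k)$ have a common limit $\ell$. Put
$$h_k=\mathcal L_k-\ell+(M_3+1)\sum_{l\ge k}\eta_l^2,\qquad s_k^2=\Gamma_k+e_k^2+r_k^2+B_k+\eta_k.$$
By (22), $h_k-h_{k+1}\ge\frac14\eta_ks_k^2$, so $h_k$ decreases to zero. By (15), $\mathcal L_k\le V(\hat\theta^k)+Ms_k^2$. With $q=4-2/a\in(1,2]$, we also have
$$\sum_{l\ge k}\eta_l^2\le Mk^{1-2a}=M\eta_k^{q/2}\le Ms_k^q.$$
Since $s_k$ is bounded, $h_k\le V(\hat\theta^k)-\ell+Ms_k^q$. By Lemma 6, $\theta^k$ converges. Parts (a) and (c) complete the proof. ∎

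**Corollary 1.** *Let $\mathcal A=\emptyset$, and let $\sum_{j<J}g_j(H_j\,\cdot)$ be strongly convex with modulus at least $\rho$. For every $\alpha$ and all steps satisfying (17), $x^k$ converges to the unique global minimizer of $f+\phi_F$.*

**Proof.** The function $f+\phi_F=(f-\frac12\|\cdot\|^2)+\psi_F^*$ is strictly convex. By (11), the image $x$ of any equilibrium is its minimizer. This determines $y=D_F^{-1}(x)$ and $\beta=\hat\beta(F,y)$, so $\mathcal S$ has at most one point. The proof of Theorem 3(b) used genericity only to make $\mathcal S$ finite. ∎

With more regularity, the steps need not vanish.

**Theorem 4.** *Let $\mathcal J$ be the set of $j<J$ for which $g_j$ does not have a Lipschitz gradient. Suppose that $\mathcal J$ is empty, or that the stack of the $H_j$, $j\in\mathcal J$, has full row rank. For every $\rho>0$, all hyperparameters and every initial point, there is $\eta_0>0$ such that the following holds for each constant step $\eta\in(0,\eta_0]$.*

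**(a)** *If the $g_j$ are definable, then $(x^k,\theta^k)$ converges to an equilibrium.*

**(b)** *If the hyperparameters are generic, then $(x^k,\theta^k)$ converges R-linearly to an equilibrium.*

The rank condition always holds for classical two-block PnP-ADMM, where $J=2$ and $H_1=I$.

**Proof.** We first obtain a uniform contraction for frozen models, in the spirit of [30]. Fix $\theta$ and $z$, and let $\Delta$ denote differences from the quantities at $z^*(\theta)$. By (7) and the cocoercivity of Lipschitz gradients of convex functions,
$$Q:=r^2+2\langle\Delta v,\Delta p\rangle\ge r^2+2\gamma\|\Delta z_J\|^2+c\sum_{j<J,\ j\notin\mathcal J}\|\Delta p_j\|^2.$$
By (4), $\|\Delta v\|^2\le MQ$. The rank condition makes $p\mapsto\|\Pi p\|+\sum_{j\le J,\,j\notin\mathcal J}\|p_j\|$ a norm, so $\|\Delta p\|^2\le MQ$ as well. Thus (2) gives $\omega\in(0,1)$, independent of $\theta$ and $z$, with
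$$\|T_\theta z-z^*(\theta)\|\le\omega\|z-z^*(\theta)\|.$$
Taking $z=z^*(\theta')$ and using (3) shows that $z^*(\cdot)$ is Lipschitz.

Let $\zeta_k=\|z^k-z^*(\theta^k)\|$, so that $\zeta_k\ge e_k$. Then $\zeta_{k+1}\le\omega\zeta_k+M\eta\|d^k\|$, and convexity of the square gives $\zeta_{k+1}^2\le\omega\zeta_k^2+M\eta^2\|d^k\|^2$. Add (14), and put $s_k^2=\Gamma_k+\zeta_k^2$. For small enough $\eta$,
$$V_{k+1}+\zeta_{k+1}^2\le V_k+\zeta_k^2-\tfrac14\eta s_k^2.$$
Hence $V_k+\zeta_k^2$ decreases to a limit $\ell$, and $s_k\to0$. The quantities $r_k$, $e_k$, $\|d^k\|$ and $\chi(\theta^k)$ are all at most $Ms_k$. In particular, $\operatorname{dist}(\theta^k,\mathcal S)\to0$ and $V(\hat\theta^k)\to\ell$. By (15),
$$h_k:=V_k+\zeta_k^2-\ell\le V(\hat\theta^k)-\ell+Ms_k^2.$$
Lemma 6, with $q=2$, and (13) now prove (a).

In case (b), $\mathcal S$ is finite and $d^k\to0$, so $\theta^k$ tends to some $\theta^*\in\mathcal S$ and $\ell=V(\theta^*)$. For large $k$, Lemma 3 puts both $\theta^k$ and $\hat\theta^k$ within $Ms_k$ of $\theta^*$. Since $\Omega$ is convex and $\nabla V$ is Lipschitz on it, (15) gives
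$$V(\hat\theta^k)-V(\theta^*)\le|\partial V|(\hat\theta^k)\,\|\hat\theta^k-\theta^*\|+M\|\hat\theta^k-\theta^*\|^2\le Ms_k^2.$$
Therefore $h_k\le Ms_k^2\le(4M/\eta)(h_k-h_{k+1})$. So $h_k$, $s_k$ and $\|\theta^k-\theta^*\|$ decay geometrically. By (13), so does $\|x^k-x(\theta^*)\|$. ∎

We close this section by showing that damping cannot be dispensed with. The example in [1] shows that the MMSE denoiser may be expansive. The next result, proved in the Appendix, shows that the iteration itself may fail to converge, even on a strictly convex cost.

**Proposition 1.** *In each of the following cases, there are a scalar problem satisfying the hypotheses of Corollary 1, with a quadratic data term, and a nonempty open set of $\alpha$ for which the stated failure occurs.*

**(a)** *If the steps are non-increasing with a positive limit, for instance $\eta_k\equiv1$, then $x^k$ fails to converge for every $\theta^1$ and almost every $(v^0,u^0)$.*

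**(b)** *If all $\eta_k<1$ and $\sum\eta_k<\infty$, then the iteration started from uniform weights does not converge to an equilibrium.*

Thus, among non-increasing steps in $[0,1)$, condition (17) is necessary and sufficient for the conclusion of Theorem 3(b) to hold on all problems.

## 5. Application: Hyperspectral Sharpening

In the formulation of [1, 31], the unknown is a matrix $\mathbf X$ of latent bands. It is observed through a hyperspectral image $\mathbf Y_h$ and a multispectral image $\mathbf Y_m$, and the data cost is
$$\tfrac12\|\mathbf{EXBM}-\mathbf Y_h\|_F^2+\tfrac\tau2\|\mathbf{REX}-\mathbf Y_m\|_F^2.$$
Here $\mathbf E$ is a spectral basis, $\mathbf B$ a blur, $\mathbf M$ a subsampling matrix and $\mathbf R$ a spectral response. This fits Section 2 with $J=3$, $H_1=\mathbf B^T\otimes I$, $H_2=I$ and quadratic $g_1,g_2$. The patches are those of all the latent bands.

Scene adaptation now enters through the hyperparameters. One can take $\alpha^i$ to be the posterior weights of the matching guide patch, and centre $\Psi_m$ on the covariances learned from the guide. The reconstruction is then able to revise what the guide suggests.

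For every $\tau,\rho>0$, Theorem 3(d) gives convergence with $\eta_k=1/k$, and Theorem 4(a) gives convergence with a small constant step. After an arbitrarily small perturbation of the hyperparameters, drawn from a density, Theorem 4(b) applies almost surely.

Theorem 3 also covers variants with several nonsmooth terms. One may impose $\mathbf{EX}\ge0$, add total variation, and replace the quadratics by $\ell_1$ terms or norm constraints, all at once, provided that the constraints are strictly feasible.

## 6. Conclusion

Freezing the GMM is not needed for PnP-ADMM to converge with general convex data terms and an arbitrary penalty. It is enough to update the weights and covariances by damped EM sweeps, and the limit then solves the fixed-point equations of the exact MMSE denoiser.

The results are theoretical, and reconstruction quality has not been evaluated here. Outside Corollary 1, the limit image globally minimizes the convex cost of the limit model, but the pair is only guaranteed to be stationary for the joint cost.

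## Appendix: Proofs of Lemmas 3 and 4 and Proposition 1

### Proof of Lemma 3

Consider the Euclidean space of points $\xi$ consisting of real numbers $t^i_m$, for $m<K$, and symmetric matrices $\Xi_m$, for $m\in\mathcal A$. Define a model $\vartheta(\xi)\in\Theta$ as follows. Its weights satisfy $\log(\beta^i_m/\beta^i_K)=t^i_m$. Its learned covariances are $\operatorname{clip}(\Xi_m/(N_m+\nu)-\sigma^2I)$, with $N_m$ computed from those weights.

For $\theta\in\Theta$ and $y=y(\theta)$, let $\mathcal G(\theta)$ be the point with coordinates
$$\log\frac{\mathcal N(y_i;0,C_m+\sigma^2I)}{\mathcal N(y_i;0,C_K+\sigma^2I)}\qquad\text{and}\qquad\sum_i\beta^i_my_iy_i^T.$$
By Lemma 2, $\mathcal G$ is bounded and Lipschitz. Hence $\Phi(\xi)=\xi-\mathcal G(\vartheta(\xi))$ is locally Lipschitz and has compact fibres. The map $\Phi$ does not depend on $(\alpha,\Psi)$.

Let $\xi^0$ have coordinates $\log(\alpha^i_m/\alpha^i_K)$ and $\Psi_m$. This is a smooth change of coordinates on the hyperparameters, so the conclusion of Theorem 1 holds at $\xi^0$ for almost every $(\alpha,\Psi)$. The fibre $\Phi^{-1}(\xi^0)$ is then discrete and compact, hence finite. Near each of its points $\xi^*$,
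$$\|\xi-\xi^*\|\le M\|\Phi(\xi)-\xi^0\|.\tag{23}$$

For a model $\theta$, put $\xi_\theta=\xi^0+\mathcal G(\theta)$. By (5) and (8), $\vartheta(\xi_\theta)$ equals $\mathcal E(\theta,y(\theta))$, except that the denominators $N_m+\nu$ use $\hat\beta$ in place of $\beta$. If $\theta\in\mathcal S$, these weights agree. Then $\vartheta(\xi_\theta)=\theta$ and $\Phi(\xi_\theta)=\xi^0$, so $\mathcal S$ is finite.

For $\theta$ near $\theta^*\in\mathcal S$, the denominators are bounded away from zero and differ by at most $M\chi(\theta)$. Thus $\|\vartheta(\xi_\theta)-\theta\|\le M\chi(\theta)$, and
$$\|\Phi(\xi_\theta)-\xi^0\|=\|\mathcal G(\theta)-\mathcal G(\vartheta(\xi_\theta))\|\le M\chi(\theta).$$
By (23), $\|\xi_\theta-\xi_{\theta^*}\|\le M\chi(\theta)$. Finally,
$$\|\theta-\theta^*\|\le\|\theta-\vartheta(\xi_\theta)\|+\|\vartheta(\xi_\theta)-\vartheta(\xi_{\theta^*})\|\le M\chi(\theta).\qquad∎$$

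### Proof of Lemma 4

Let $\bar v=H\bar x$, let $L$ be the subspace parallel to the affine hull of $\operatorname{dom}G$, and let $Z=L^\perp\cap\ker H^T$. Denote the associated orthogonal projectors by $\Pi_L$ and $\Pi_Z$. By Assumption 1, there is $\delta>0$ such that $G$ is bounded above on $\{\bar v+h:h\in L,\ \|h\|\le\delta\}$.

Take any $\theta$ and $z$, with the associated $v,p,r$ and $y=z_J$. The vector $p^\circ=(p_1,\dots,p_{J-1},0)$ belongs to $\partial G(v)$, so
$$\langle v-\bar v,p^\circ\rangle\ge\langle h,p^\circ\rangle+G(v)-G(\bar v+h).$$
Choosing $h$ along $\Pi_Lp^\circ$ and using an affine minorant of $G$ gives
$$\langle v-\bar v,p^\circ\rangle\ge\delta\|\Pi_Lp^\circ\|-M(1+\|v\|).$$
By (7), the last block satisfies $\langle v_J-\bar x,p_J\rangle\ge\gamma\|y\|^2-\|\bar x\|\|y\|$. Also, $\|v\|\le M(r+\|y\|)$ by (4). Identity (2), with $z^*=\bar v$, now gives
$$\|z-\bar v\|^2-\|T_\theta z-\bar v\|^2\ge r^2+2\gamma\|y\|^2+2\delta\|\Pi_Lp^\circ\|-M(1+r+\|y\|).$$
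If the left side is nonpositive, then $r$, $y$, $v$, $\Pi_Lp$ and $\Pi p$ are bounded independently of $z$ and $\theta$.

The map $p\mapsto\|\Pi_Lp\|+\|\Pi p\|+\|\Pi_Zp\|$ is a norm. Moreover, $\Pi_Zv=0$, because $v-\bar v\in L$ and $\bar v$ is in the range of $H$. Hence $\Pi_Zz=\Pi_Zp=\Pi_ZT_\theta z$. We conclude that
$$\|T_\theta z-\bar v\|\ge\|z-\bar v\|\quad\Longrightarrow\quad\|z\|+\|T_\theta z\|\le M(1+\|\Pi_Zz\|).\tag{24}$$
Along the iteration, $\Pi_Zz^k$ is constant. Each step therefore either decreases the distance to $\bar v$ or lands in a fixed ball. This bounds $z^k$ for any sequence of models.

By Assumption 1, $\partial f(x)=H^T\partial G(Hx)$ [32, Theorem 23.9]. Optimality in (10) thus provides $p^\circ\in\partial G(Hx(\theta))$ such that
$$p^*=p^\circ+\big(0,\dots,0,\,y(\theta)-x(\theta)\big)$$
satisfies $H^Tp^*=0$. Vectors in $Z$ have zero last block, and adding one to $p^\circ$ preserves both properties. We may therefore arrange that $\Pi_Zp^*=0$. Then $z^*(\theta)=Hx(\theta)+p^*$ is a fixed point of the required form, and (24) bounds it uniformly. ∎

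### Proof of Proposition 1

Take $n=n_p=N=1$, $J=K=2$, $H_1=1$, $\rho=\sigma=1$, $\mathcal A=\emptyset$, $C_1=\frac13$ and $C_2=3$. Let $g_1(x)=\frac32(x-\frac23Y)^2$, where $Y$ is a parameter. The hypotheses of Corollary 1 hold, so there is exactly one equilibrium.

Write $\beta$ for the weight of the second component. Then $W=\frac14+\frac\beta2$, and the odds of $\hat\beta(y)$ are $(\alpha_2/\alpha_1)\,3^{-1/2}e^{y^2/4}$. The iteration becomes
$$\beta^+=(1-\eta_k)\beta+\eta_k\hat\beta(y),\qquad z_1^+=\tfrac12z_1+\tfrac12(\beta^+-\tfrac12)y,\qquad y^+=\tfrac12(y+Y)-\tfrac14z_1.\tag{25}$$

**(a)** Let $\eta=\lim\eta_k>0$. Choose $Y>0$ with $\eta Y^2>288$, and let $\alpha_2/\alpha_1=\sqrt3\,e^{-Y^2/4}$. The unique fixed point of (25) is $(z_1,y,\beta)=(0,Y,\frac12)$, and $\hat\beta'(Y)=Y/8$. The limiting Jacobian at this point has characteristic polynomial
$$(t-\tfrac12)^2(t-1+\eta)+\frac{\eta Y^2}{64}\,t.$$
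On the unit circle, the first term has modulus at most $9/2$, and the second has modulus greater than $9/2$. By Rouché's theorem, one root lies strictly inside the circle and two lie strictly outside. By the implicit function theorem, this remains true for all nearby $\alpha$.

If $x^k$ converges, so does $z_1^k$, because $z_1^{k+1}=x^{k+1}+\frac34z_1^k-\frac12Y$. Then (25) shows that $y^k$ and $\beta^k$ converge too, so the state tends to the fixed point. We show that this is exceptional, using the standard cone argument.

Split $\mathbb R^3$ into the unstable plane and the stable line. Choose norms on them such that the limiting Jacobian expands the first by at least $1+2\epsilon$, for some $\epsilon>0$, and does not expand the second. Use the maximum of the two norms on $\mathbb R^3$. On a small ball around the fixed point, and for large $k$, the Jacobian of (25) is within $\epsilon$ of the limiting one.

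Consider two distinct orbits that stay in this ball from such a time $k$ on. If the unstable component of their difference were at least as large as the stable one, it would remain so and would grow by a factor of at least $1+\epsilon$ per step. That is impossible. The states at time $k$ whose orbits stay in the ball therefore form a Lipschitz graph over a subset of the stable line. This set has Hausdorff dimension at most one.

For fixed $\beta^1$, the map from $z^1\in\mathbb R^2$ to the state at time $k$ is an immersion. Indeed, any steps equal to $1$ come first. They act on $(z_1,y)$ independently of $\beta$, with Jacobian determinant
$$\tfrac14+\tfrac18\big(\hat\beta(y)-\tfrac12+y\hat\beta'(y)\big)>0.$$
Each later step acts on all three variables, with determinant $(1-\eta_k)\big(\frac14+\frac18(\beta^+-\frac12)\big)>0$.

Immersions are locally bi-Lipschitz onto their images, so the preimage of each graph is null in $\mathbb R^2$. The union over $k$ is null as well. Since $(v^0,u^0)\mapsto z^1$ is linear and onto, (a) follows.

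**(b)** Take $Y=0$. The equilibrium has $x=y=0$ and weight $\hat\beta(0)$, which tends to zero with $\alpha_2$. Starting from $\beta^1=\frac12$, however, (25) gives $\beta^k\ge\frac12\prod_{l\ge1}(1-\eta_l)>0$ for every $\alpha$. For all sufficiently small $\alpha_2$, the iterates therefore stay away from the equilibrium. ∎
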